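# ON THE RANGE OF VALIDITY OF THE PERTURBATION EXPANSION OF THE LMS ALGORITHM UNDER k-WISE INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The perturbation expansion of Aguech, Moulines and Priouret holds under a weak dependence condition of finite order, with constants that depend on the regressors. We determine how uniform it can be made for the LMS algorithm with step-size $\mu\le1$ and identically distributed, $k$-wise independent regressors in the unit ball. Let $\kappa$ be the eigenvalue spread and $n=\lfloor (k-1)/2\rfloor$. For every order $r\le n$, the worst mean-square remainder of the homogeneous error equation, over all dimensions and times, is

$$\mu^{r+1}+\min\Big\{1,\ \min_{0\le j\le n}\mu^{j+2}(\kappa/\mu^2)^{2^{j-n}}\Big\}$$

up to factors depending only on $n$. For $k\ge3$, the critical step-size for the leading term is $\kappa^{-1/(2^{n+1}-2)}$. At a fixed small step-size, the order of independence that this term requires is $2\log_2\log\kappa+O(1)$. The lower bounds come from high-dimensional, stationary, geometrically mixing regressors.

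**keywords** 60G10, 62L20, 93E12, 93E15, 93E35

## 1. Introduction

Consider the problem of following a moving parameter $\theta_t\in\mathbb R^d$ from the observations

$$y_t=\phi_t^T\theta_t+v_t,\qquad t\ge0,\tag{1}$$

where $\phi_t$ is the regressor and $v_t$ the measurement noise. The LMS algorithm with step-size $\mu$ is

$$\hat\theta_{t+1}=\hat\theta_t+\mu\phi_t(y_t-\phi_t^T\hat\theta_t).\tag{2}$$

With $F_t=\phi_t\phi_t^T$ and $w_{t+1}=\theta_{t+1}-\theta_t$, the error $\tilde\theta_t=\hat\theta_t-\theta_t$ satisfies

$$\tilde\theta_{t+1}=(I-\mu F_t)\tilde\theta_t+\mu\phi_tv_t-w_{t+1}.\tag{3}$$

Ljung and Priouret (1991) and Solo (1992) justified replacing $F_t$ by its mean $R$ when $\mu$ is small. Aguech, Moulines and Priouret (2000), hereafter AMP, extended this to an expansion of any order. Their dependence condition, taken from Doukhan and Louhichi (1999), constrains only a fixed number of regressors at a time. Their constants depend on the regressor process, so the results do not say how small $\mu$ must be when $d$ is large or $R$ is ill-conditioned.

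For independent data, Bach and Moulines (2013) adapted the expansion to obtain bounds free of the smallest eigenvalue of $R$. For Markovian data, Levin, Naumov and Samsonov (2025) use it with constants depending on the mixing time and on the stability of the mean matrix. Bresler et al. (2020) give lower bounds in terms of the mixing time.

We ask whether uniformity in the conditioning survives under a hypothesis of finite order. We take the most favourable such hypothesis, $k$-wise independence, under which the weak dependence coefficients of order $k$ vanish at every positive lag. The answer is negative for every $k$. For bounded regressors of unrestricted dimension, the remainder has a floor, which we compute up to constants at all orders $r\le (k-1)/2$. On the other hand, the eigenvalue spread that can be tolerated grows doubly exponentially with $k$. To our knowledge, neither fact was known.

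Several ingredients come from earlier work. The energy inequality of Lemma 2 is a form of the one behind the $H^\infty$ optimality of LMS (Hassibi, Sayed and Kailath (1996)). Gopalan and Yehudayoff (2014) use truncated expansions to study scalar products under bounded independence. A slowly rotating kernel is a known cause of slow convergence for deterministic gradient flows; see Chitour, Mason and Prandi (2020), whose worst-case rate has the same shape as (12) below. Finally, it is folklore that differences of independent uniform labels along the edges of a graph of girth greater than $k$ are $k$-wise independent. The new ingredients are an expansion with a different step-size at each order, and a hierarchy of rotating phases which matches it.

## 2. Perturbation expansion with several step-sizes: the method

The solution of (3) is a superposition of solutions of the homogeneous equation

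$$x_{t+1}=(I-\mu F_t)x_t,\qquad x_0=x,\tag{4}$$

so we work with (4), for a deterministic unit vector $x$, and return to (3) in section 4. Put $Z_t=R-F_t$. The expansion of AMP is given by $J^{(0)}_t=(I-\mu R)^tx$ and

$$J^{(i)}_{t+1}=(I-\mu R)J^{(i)}_t+\mu Z_tJ^{(i-1)}_t,\quad J^{(i)}_0=0\quad(i\ge1),\qquad H^{(r)}_t=x_t-\sum_{i=0}^rJ^{(i)}_t.\tag{5}$$

In this normalization, their remainder estimate corresponds to $E|H_t^{(r)}|^2=O(\mu^{r+1})$.

Let $\lambda$ be the smallest eigenvalue of $R$. Choose auxiliary step-sizes $\nu_0=\mu$ and $\nu_1,\dots,\nu_n\in(0,\mu]$, and set $B_i=\nu_iR+(\mu-\nu_i)\lambda I$. Define $W^{(0)}=J^{(0)}$ and

$$W^{(i)}_{t+1}=(I-B_i)W^{(i)}_t+\nu_{i-1}Z_tW^{(i-1)}_t,\qquad W^{(i)}_0=0,\qquad 1\le i\le n.\tag{6}$$

If $\nu_0=\dots=\nu_r=\mu$, then $W^{(i)}=J^{(i)}$ for $i\le r$. We will bound the mean-square distance between $x_t$ and $\sum_iW^{(i)}_t$ in terms of

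$$\frac{\mu^2}{\nu_1},\quad\frac{\mu^2\nu_1}{\nu_2},\quad\dots,\quad\frac{\mu^2\nu_1\cdots\nu_{n-1}}{\nu_n},\quad\kappa\,\nu_1\cdots\nu_n,$$

where $\kappa$ is the eigenvalue spread of $R$, and the $i$-th term is absent if $\nu_i=\mu$. The original expansion leaves $\kappa\mu^n$. Balancing the terms gives $\nu_{i+1}\approx\nu_i^2$ instead, which explains the powers of two in the results.

## 3. Main results

### 3.1. Notations and Definitions

Throughout, $0<\mu\le1$, $\kappa\ge1$, $k\ge1$ and $n=\lfloor(k-1)/2\rfloor$. The positive constants $c,C$ are absolute, while $c_n,C_n$ depend only on $n$. Their values may change from line to line. Put

$$\chi_j=(\kappa/\mu^2)^{2^{j-n}},\qquad\varepsilon_j=\mu^{j+2}\chi_j,\qquad\varepsilon=\min\{1,\varepsilon_0,\dots,\varepsilon_n\}.\tag{7}$$

For a random vector sequence $X$, define the norm $\|X\|_*$ by

$$\|X\|_*^2=\sup_{t\ge0}E|X_t|^2+\mu\sum_{t\ge0}E\langle\phi_t,X_t\rangle^2.$$

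### 3.2. Assumptions on $\{\phi_t\}$

A sequence, in any finite dimension, belongs to $\mathcal R(k,\kappa)$ if:

- **(F1)** the $\phi_t$ are identically distributed, $|\phi_t|\le1$, and $R=E\phi_t\phi_t^T$ has smallest eigenvalue $\lambda>0$ and largest eigenvalue at most $\kappa\lambda$;
- **(F2)** any $k$ of the vectors $\phi_t$ are independent.

No stability assumption is made. A finite sequence with these properties can be continued by independent copies, so the upper bounds apply to it too. The worst remainder of order $r$ is

$$\mathcal E_{k,r}(\mu,\kappa)=\sup_{\phi\in\mathcal R(k,\kappa)}\ \sup_{|x|=1}\ \sup_{t\ge0}E|H^{(r)}_t|^2.$$

We call a sequence *regular* if it is strictly stationary and uniformly ($\varphi$-) mixing at a geometric rate. Regular members of $\mathcal R(k,\kappa)$ are weakly dependent at every order (Lemma 1 of AMP) and exponentially stable (Guo, Ljung and Wang (1997)). They therefore satisfy the hypotheses that AMP place on the regressors.

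### 3.3. The Main Results

**Theorem 1.** *Let $\phi\in\mathcal R(k,\kappa)$ and $0\le r\le n$. Then*

$$\|H^{(r)}\|_*^2\le C\,2^r(\mu^{r+1}+\varepsilon_r),\tag{8}$$

$$\|H^{(r)}\|_*^2\le C_n(\mu^{r+1}+\varepsilon).\tag{9}$$

The proof is in appendix A. The next result shows that the floor $\varepsilon$ is attained.

**Theorem 2.** *There is $K_n\ge2$ with the following property. For all $\mu$ and $\kappa$, there exist a regular $\phi\in\mathcal R(k,\kappa)$ and a unit vector $x$ with $Rx=\lambda x$ such that*

$$E|H^{(r)}_t|^2\ge c_n\varepsilon\qquad\text{whenever } 0\le r\le n\text{ and }K_n\le\mu\lambda t\le2K_n.\tag{10}$$

*Moreover, for $0\le r\le n$,*

$$c_n(\mu^{r+1}+\varepsilon)\le\mathcal E_{k,r}(\mu,\kappa)\le C_n(\mu^{r+1}+\varepsilon).\tag{11}$$

For the leading term, the transition can be located with constants independent of $k$, and one example serves for all step-sizes.

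**Theorem 3.** *Let $k\ge3$ and $\mu_*=\kappa^{-1/(2^{n+1}-2)}$.*

- ***(i)*** *If $\mu\le\mu_*$, then $\mathcal E_{k,0}(\mu,\kappa)\le C\mu/\mu_*$.*
- ***(ii)*** *There exist a regular $\phi\in\mathcal R(k,\kappa)$ and a unit vector $x$ with $Rx=\lambda x$ such that, for every $\mu\in(0,1]$,*

$$E\langle x,x_t\rangle\ge\frac12\qquad\text{for all }\ t\le\frac c\lambda\Big(\frac1\mu+\frac\mu{\mu_*^2}\Big).\tag{12}$$

Thus, with the best constant step-size, the worst-case time needed to reach $E|x_t|^2\le1/16$ is of order $1/(\lambda\mu_*)$. For independent regressors it is of order $1/\lambda$. The first cases are as follows.

| $k$ | floor $\varepsilon$ | $\mu_*$ |
|---|---|---|
| 1, 2 | $1$ | none |
| 3, 4 | $\min\{1,\ \mu\kappa^{1/2}\}$ | $\kappa^{-1/2}$ |
| 5, 6 | $\min\{1,\ \mu^{3/2}\kappa^{1/4},\ \mu^2\kappa^{1/2}\}$ | $\kappa^{-1/6}$ |
| 7, 8 | $\min\{1,\ \mu^{7/4}\kappa^{1/8},\ \mu^{5/2}\kappa^{1/4},\ \mu^3\kappa^{1/2}\}$ | $\kappa^{-1/14}$ |

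**Corollary 1.**

- ***(i)*** *Fix $k$ and $r\le n$, and let $\mu\to0$ with $\kappa=\kappa(\mu)$. Then $\mathcal E_{k,r}=O(\mu^{r+1})$ if and only if $\kappa=O(\mu^{2-2^{n-r}})$.*
- ***(ii)*** *There is an absolute $\mu_0>0$ such that, for $\mu\le\mu_0$, the least $k$ with $\mathcal E_{k,0}(\mu,\kappa)\le1/16$ is*

$$2\log_2\Big(2+\frac{\log\kappa}{\log(1/\mu)}\Big)+O(1),$$

*uniformly in $\mu$ and $\kappa$.*

Theorems 2 and 3 and the corollary are proved in appendix C. The dimension of our examples depends on the parameters and is large. We do not claim that the floor is attained in a fixed dimension or by tapped-delay-line regressors.

## 4. Performance of the LMS tracking algorithm

Assume that $\{v_t\}$ and $\{w_t\}$ are centered white sequences, independent of $\phi$, with $Ev_t^2=\sigma^2$ and $Ew_tw_t^T=\gamma^2I$. Let ${}^v\tilde\theta_t$ and ${}^w\tilde\theta_t$ solve (3) from zero, with only the input $\mu\phi_tv_t$ and only the input $-w_{t+1}$, respectively. Their remainders ${}^vH_t^{(r)}$ and ${}^wH_t^{(r)}$ are obtained by writing $I-\mu F_s=I-\mu R+\mu Z_s$ and removing the terms of degree at most $r$ in the $Z_s$.

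**Proposition 1.** *Let $0\le r\le n$.*

- ***(i)*** *For every $\phi\in\mathcal R(k,\kappa)$, every unit vector $x$ and every $t$,*

$$E\langle x,{}^vH^{(r)}_t\rangle^2\le C_n\,\mu\sigma^2(\mu^{r+1}+\varepsilon),\qquad E\langle x,{}^wH^{(r)}_t\rangle^2\le C_n\,t\gamma^2(\mu^{r+1}+\varepsilon).$$

- ***(ii)*** *For the time reversal of the example in Theorem 2, and all large $t$,*

$$E\langle x,{}^wH^{(r)}_t\rangle^2\ge c_n\,\varepsilon\,\frac{\gamma^2}{\mu\lambda}.$$

- ***(iii)*** *For the example in Theorem 3, every $\mu$ and all large $t$,*

$$E\langle x,{}^w\tilde\theta_t\rangle^2\ge c\,\Big(1+\frac{\mu^2}{\mu_*^2}\Big)\frac{\gamma^2}{\mu\lambda}.$$

*Proof of Proposition 1:* Let $\check H^{(r)}$ be the remainder (5) for the reversed sequence $\check\phi_l=\phi_{t-1-l}$. Transposing the matrix products and using the whiteness of the noises gives

$$E\langle x,{}^vH^{(r)}_t\rangle^2=\mu^2\sigma^2\sum_{l<t}E\langle\check\phi_l,\check H^{(r)}_l\rangle^2,\qquad E\langle x,{}^wH^{(r)}_t\rangle^2=\gamma^2\sum_{l<t}E|\check H^{(r)}_l|^2.$$

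Now (i) follows from (9), and (ii) from (10). The same computation, with stationarity and Jensen's inequality, gives $E\langle x,{}^w\tilde\theta_t\rangle^2\ge\gamma^2\sum_{l<t}(E\langle x,x_l\rangle)^2$. Hence (iii) follows from (12). □

In the direction $x$ of (iii), the leading term predicts the steady-state lag variance $\gamma^2/(\mu\lambda(2-\mu\lambda))$. It is too small by a factor of at least $c(\mu/\mu_*)^2$.

## 5. A worked-out example

We construct regressors which are, with few exceptions, orthogonal to a slowly moving vector $u_t$, although any $2n+2$ of them are independent.

**Sites.** Fix $\kappa$, positive integers $\ell_1,\dots,\ell_n$, and $A\ge2$. Put $\ell_{n+1}=1$, $m_0=1$, $m_i=\ell_1\cdots\ell_i$ and $M=\sum_{i=0}^{n+1}m_i$. A number $\eta\in(0,1)$ and large integers $S,D$ will be chosen later. Set

$$\rho^2=\frac1{3\kappa D},\qquad\lambda=\frac{\rho^2}{8M},\qquad N=\lceil A/\lambda\rceil,\qquad\Omega=\frac\pi{\eta D}.$$

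The level $L_0$ consists of one site $o$, the *root*. For $1\le i\le n+1$, the level $L_i$ has $D_i=3(m_i+3m_{i-1})D$ sites and is divided into three equal parts. Each site $b$ carries one complex coordinate, with basis vector $e_b$. We regard this as a real Euclidean space, with $\langle f,g\rangle=\operatorname{Re}\sum_b\overline{f(b)}g(b)$.

**Skeleton.** Independently for each $t\in\mathbb Z$, draw a *type* $\tau_t$ with $P(\tau_t=i)=m_i/M$, $0\le i\le n+1$. If $\tau_t=i\le n$, draw three *children*, one uniformly from each part of $L_{i+1}$.

The *age* of $b\in L_i$ at time $t$ is the number of times of type $i$ strictly between $t$ and the last earlier time at which $b$ was a child. Name the children $b^1_t,b^2_t,b^3_t$ in order of nonincreasing age, breaking ties by a fixed rule. A time of type at most $n$ is *young* if the age of $b^2_t$ is less than $\eta D$.

**Phases.** For every time $t$ of type at most $n$ which is not young, and for $b\in\{b^1_t,b^2_t\}$, draw an independent $\alpha_{t,b}$, uniform on $[-\pi,\pi]$. If $b$ has age $g$, set $\omega_s(b)=\alpha_{t,b}/g$ at each of the $g$ times $s$ counted in that age. These sets of times are disjoint for a given $b$. All other $\omega_s(b)$ are zero. Thus $\omega_s$ is supported on $L_{\tau_s}$, and $|\omega_s(b)|\le\Omega$.

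For $b\ne o$, let $s_b$ be the last negative time at which $b$ is a child, and let $\vartheta(b)$ be an independent uniform angle. For $t\ge-1$, put

$$\vartheta_t(b)=\vartheta(b)+\sum_{s_b<s\le t}\omega_s(b),\qquad\vartheta_t(o)=0,\qquad u_t=e_o+\rho\sum_{b\ne o}e^{\mathrm i\vartheta_t(b)}e_b.$$

The squared norm of the part of $u_t$ on $L_i$, $i\ge1$, is

$$\rho^2D_i\le4m_i/\kappa.\tag{13}$$

**Regressors.** For $0\le t<N$, write $f_b=e^{\mathrm i\vartheta_t(b)}e_b$. All the following draws use fresh randomness, and the variables $\zeta,\zeta',\zeta_1,\zeta_2,\zeta_3$ are independent and uniform on the unit circle.

If $\tau_t=i\le n$, draw a *parent* $a$ uniformly from $L_i$. With $\rho_0=\rho$ and $\rho_i=1$ for $i\ge1$, set

$$\phi^*_t=\begin{cases}\tfrac12\big[\zeta(\rho_if_a-f_{b^1_t})+\zeta'(f_{b^3_t}-f_{b^2_t})\big]&t\text{ not young},\\[1mm]\tfrac12\big[\zeta\rho_if_a+\zeta_1e_{b^1_t}+\zeta_2e_{b^2_t}+\zeta_3e_{b^3_t}\big]&t\text{ young}.\end{cases}$$

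If $\tau_t=n+1$, draw $2S$ distinct sites $a_1,a_1',\dots,a_S,a_S'$ uniformly from $L_{n+1}$. Then draw conditionally independent signs $\sigma_l\in\{-1,1\}$ with means $\omega_t(a_l)/\Omega$, and set

$$\phi^*_t=\frac\zeta{\sqrt{8S}}\sum_{l=1}^S\sigma_l(f_{a_l}-f_{a_l'}).$$

Let $U_t$ be the support of $\phi^*_t$ with the root removed. Call $t$ *cyclic* if two distinct sites of $U_t$ are joined by a chain of at most $2n+2$ overlapping sets $U_s$, $0\le s<t$. If $t$ is not cyclic, put $\phi_t=\phi_t^*$. Otherwise, obtain $\phi_t$ by multiplying each entry of $\phi^*_t$ by an independent uniform point of the unit circle.

By construction, $|\phi_t|\le1$, and $\langle\phi_t,u_t\rangle=0$ unless $t$ is young or cyclic.

**Proposition 2.** *The vectors $\phi_0,\dots,\phi_{N-1}$ are identically distributed and $(2n+2)$-wise independent. Their covariance is diagonal, equal to $\lambda$ on the two real coordinates of the root and to $\kappa\lambda$ elsewhere.*

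**Proposition 3.** *For every $\delta>0$, one can choose $\eta,S,D$ so that the following holds for all $\mu\in(0,1]$ and $0\le t_0\le t_1\le N$. Let $x_t$ follow (4) from $x_{t_0}=e_o$, and put*

$$\mathcal D_i=\mu\sum_{t_0\le t<t_1}E\big[\mathbf 1_{\{\tau_t=i\}}\langle\phi_t,x_t\rangle^2\big].$$

*Then*

$$E\langle u_{t_1-1},x_{t_1}\rangle\ge1-\delta-\sqrt{\frac{\lambda(t_1-t_0)}\mu}\ \Big(\delta+250\sum_{i=1}^n\sqrt{\frac{m_{i-1}\mathcal D_i}{\ell_i}}\Big).\tag{14}$$

Both proofs are in appendix B.

**A regular version.** Cut $\mathbb Z$ by a stationary renewal process whose gaps are $N-1$ or $N$ with equal probabilities. Fill the intervals with independent copies of $(\phi_0,\dots,\phi_{N-1})$, dropping the last vector when necessary.

Given the renewal process, any $2n+2$ regressors are independent with a fixed common law. The resulting stationary sequence therefore belongs to $\mathcal R(2n+2,\kappa)\subset\mathcal R(k,\kappa)$. It is a function of the Markov chain recording the current block and the position in it. This chain satisfies Doeblin's condition because the gaps are bounded and coprime, so the sequence is regular. The same holds for its time reversal. A window of length $T$ fails to lie within one block with probability at most $T/(N-1)$.

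## Appendix A. Proof of Theorem 1

Write $|z|_G^2=z^TGz$. Put $q=1-\mu\lambda/2$ and

$$P_i=\nu_0\cdots\nu_{i-1}\quad(P_0=1),\qquad\Pi_i^2=\frac{2^i\mu P_i}{\nu_i},\qquad[X]^2=\mu\sum_{t\ge0}q^{-t-1}E|X_t|_R^2.$$

**Lemma 1.** *For $0\le i\le n$,*

$$E|W^{(i)}_t|^2\le2^iP_iq^t,\qquad[W^{(i)}]^2\le2\Pi_i^2,\qquad E|W^{(i)}_t|^2_{F_t}=E|W^{(i)}_t|^2_R.$$

*In particular, $\|W^{(i)}\|_*^2\le3\Pi_i^2$.*

*Proof of Lemma 1:* The vector $W^{(i)}_t$ is a sum of terms, each multilinear in $i$ matrices $Z_s$ with distinct times $s<t$. Every expectation below thus expands into terms involving at most $2n+1$ regressors, and may be computed as if the sequence were independent. This proves the last identity.

Since $EZ_t^2\preceq EF_t^2\preceq R$, it also gives, for $i\ge1$,

$$E|W^{(i)}_{t+1}|^2\le E|(I-B_i)W^{(i)}_t|^2+\nu_{i-1}^2E|W^{(i-1)}_t|_R^2.$$

We have $\mu\lambda I\preceq B_i\preceq I$ and $\nu_iR\preceq B_i$. Therefore $(I-B_i)^2\preceq I-B_i\preceq qI-\nu_iR/2$. Multiplying by $q^{-t-1}$ and summing yields

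$$q^{-T}E|W^{(i)}_T|^2+\frac{\nu_i}2\sum_{t<T}q^{-t-1}E|W^{(i)}_t|_R^2\le\frac{\nu_{i-1}^2}\mu[W^{(i-1)}]^2.$$

For $i=0$, the same inequality holds with right side $1$. By induction, the right side is at most $2^iP_i$. □

Taking all $\nu_i=\mu$, we obtain

$$E|J^{(i)}_t|^2\le(2\mu)^iq^t,\qquad\|J^{(i)}\|_*^2\le3(2\mu)^i,\qquad0\le i\le n.\tag{15}$$

**Lemma 2.** *Let $h_0=0$ and $h_{t+1}=(I-\mu F_t)h_t+\mu F_ta_t-b_t$. Put $\mathcal A=\mu\sum_t|a_t|^2_{F_t}$ and $\mathcal B=\sum_t|b_t|$. Then, for every $T$,*

$$|h_T|^2+\mu\sum_{t<T}|h_t|^2_{F_t}\le2\mathcal A+4\mathcal B^2.$$

*Proof of Lemma 2:* Since $\mu F_t^2\preceq F_t$,

$$|h-\mu F_t(h-a)|^2\le|h|^2-\mu|h|^2_{F_t}+\mu|a|^2_{F_t}.\tag{16}$$

Also, $|h_{t+1}|^2\le|h_{t+1}+b_t|^2+2|h_{t+1}||b_t|$. Let $h^*=\max_{t\le T}|h_t|$. At every time up to $T$, the quantity to be bounded is at most

$$\mathcal A+2h^*\mathcal B\le\mathcal A+\tfrac12h^{*2}+2\mathcal B^2.$$

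This first gives $h^{*2}\le2\mathcal A+4\mathcal B^2$, and then the claim. □

With $a=0$, inequality (16) also gives the pathwise bound

$$|x_T|^2+\mu\sum_{t<T}\langle\phi_t,x_t\rangle^2\le1.\tag{17}$$

*Proof of Theorem 1:* Take $\nu_0=\dots=\nu_r=\mu$ and $h=\sum_{i\le n}W^{(i)}-x$, where $x$ here denotes the solution of (4). Sum the equations (6) and use $-B_i+\nu_iZ_t=-\nu_iF_t-(\mu-\nu_i)\lambda I$. Then $h$ satisfies the recursion of Lemma 2, with

$$\mu a_t=\sum_{i>r}(\mu-\nu_i)W^{(i)}_t+\nu_nW^{(n)}_t,\qquad b_t=\lambda\sum_{i>r}(\mu-\nu_i)W^{(i)}_t+\nu_nRW^{(n)}_t.$$

For any sequence $X$, the Cauchy–Schwarz inequality gives

$$E\Big(\sum_t|X_t|\Big)^2\le\frac2{\mu\lambda}\sum_tq^{-t-1}E|X_t|^2.$$

Moreover, $\lambda|z|^2\le|z|_R^2$ and $|Rz|^2\le\kappa\lambda|z|_R^2$. Hence both $(E\mathcal A)^{1/2}$ and $(E\mathcal B^2/2)^{1/2}$ are at most

$$\sum_{i>r}[W^{(i)}]+\sqrt\kappa\,\frac{\nu_n}\mu[W^{(n)}].$$

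Since $H^{(r)}=\sum_{i>r}W^{(i)}-h$, Lemmas 1 and 2 imply

$$\|H^{(r)}\|_*\le C\Big(\sum_{i>r}\Pi_i+(2^n\kappa\,\nu_1\cdots\nu_n)^{1/2}\Big).$$

Let $\chi=\max\{\chi_r,1/\mu\}$, and choose $\nu_{r+l}=\chi^{-2^{l-1}}/8$ for $1\le l\le n-r$. As $\chi^{2^{n-r}}\ge\kappa/\mu^2$, we find

$$\Pi_{r+l}^2=64\cdot4^{-l}\,2^r\mu^{r+2}\chi,\qquad2^n\kappa\,\nu_1\cdots\nu_n\le2^r\mu^{r+2}\chi.$$

This proves (8).

For (9), let $j$ be the least index with $\mu\chi_j\ge1$. It exists because $\mu\chi_n=\kappa/\mu$. The ratio $\varepsilon_{i+1}/\varepsilon_i=\mu\chi_i$ is nondecreasing in $i$, and $\chi_j=\chi_{j-1}^2<\mu^{-2}$ if $j\ge1$. Consequently,

$$\varepsilon=\min\{1,\varepsilon_j\},\qquad\mu^{j+1}\le\varepsilon\le\mu^j.\tag{18}$$

If $\varepsilon=1$, then (9) follows from (15) and (17). Otherwise, (8) gives $\|H^{(j)}\|_*^2\le C_n\varepsilon$. The difference $H^{(r)}-H^{(j)}$ is, up to sign, a sum of terms $J^{(i)}$ with $\min(r,j)<i\le n$. Now (15) and (18) complete the proof. □

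## Appendix B. Proof of Propositions 2 and 3

*Proof of Proposition 2:* The types and supports are i.i.d., and they determine the moduli of the entries. Condition on the whole skeleton and on all the sites drawn. It suffices to show that, on any set of at most $2n+2$ times, the arguments of the nonzero entries are independent and uniform.

At a young or cyclic time, the arguments are uniform and independent of each other and of those at other times. We may therefore omit such times. For integers $z(t,b)$, not all zero, we must prove that

$$E\exp\Big(\mathrm i\sum_{t,b}z(t,b)\arg\phi_t(b)\Big)=0.\tag{19}$$

A time of type at most $n$ has two *links*: the vertical link $\{a,b^1_t\}$ and the horizontal link $\{b^3_t,b^2_t\}$. A time of type $n+1$ has one link, its whole support. View $z$ as a flow from links to sites in the bipartite incidence graph.

If $z$ has a nonzero sum at a link, averaging over the corresponding $\zeta$ or $\zeta'$ proves (19). If it has a nonzero sum at a site $b\ne o$, averaging over $\vartheta(b)$ proves (19). Otherwise its sum at the root also vanishes, and $z$ is a circulation. Every edge of its support then lies on a simple cycle in that support.

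Each such cycle passes through the root. Indeed, suppose one does not, and let $t$ be its latest time. Remove the one or two disjoint links of time $t$. What remains contains a path through earlier links joining two distinct sites of $U_t$. Then $t$ is cyclic, a contradiction.

A cycle through the root and a link of type $n+1$ must use two vertical links of each type $0,\dots,n$. It would involve at least $2n+3$ times. Hence $z$ vanishes on all links of type $n+1$.

Let $i\le n$ be the highest type on which $z$ is nonzero, and let $t$ be the latest such time of type $i$. Since $z$ sums to zero on each link, $z(t,b)\ne0$ for some $b\in\{b^1_t,b^2_t\}$. The variable $\alpha_{t,b}$ enters $\vartheta_t(b)$ with coefficient one. Any other occurrence of $b$ in the support of $z$ is as a child at an earlier time, when its phase does not involve $\alpha_{t,b}$. Averaging over $\alpha_{t,b}$ proves (19).

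The covariance is therefore diagonal, with entry $E|\phi_t(b)|^2/2$ on each real coordinate of $b$. This is $\rho^2/(8M)=\lambda$ at the root, and $(m_i+3m_{i-1})/(8MD_i)=\kappa\lambda$ on $L_i$. □

In the rest of this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $D\to\infty$ with the other parameters of the construction fixed. They are uniform in $\mu$ and in the times. Note that $N=O(D)$ and $N\rho^2\le8MA+1$.

**Lemma 3.** *For $D$ large, $0\le t<N$ and $1\le i\le n+1$,*

$$P(t\text{ young})\le36\eta^2,\qquad P(t\text{ cyclic})=O(D^{-3/4}),\qquad E\Big[\mathbf 1_{\{\tau_t=i\}}\sum_b\omega_t(b)^2\Big]\le\frac{80\,m_{i-1}}{M\ell_im_iD}.$$

*Proof of Lemma 3:* Condition on $\tau_t=i-1$. Let $g_t$ be the age of $b^2_t$, and put $G=\ell_im_iD$. For an integer $g\ge\ell_i$, let $Y_g$ count the times of type $i-1$ strictly between $t$ and the $g$-th most recent time of type $i$.

The variable $Y_g$ is a sum of $g$ independent geometric variables with mean $1/\ell_i$ and variance at most $2/\ell_i$. Thus $EY_g^2\le3g^2/\ell_i^2$. Each part of $L_i$ has at least $m_iD$ sites, of which at most $Y_g$ have age less than $g$. The event $g_t<g$ requires two such children, so its probability is at most $9g^2/G^2$.

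If $\eta D\ge\ell_i$, rounding up gives $P(g_t<y)\le36y^2/G^2$ for all real $y\ge\eta D$. This proves the first bound. It also gives

$$E[g_t^{-1};\,g_t\ge\eta D]\le\int_0^\infty\min\{1,36y^2/G^2\}\,y^{-2}\,dy=12/G.$$

A variable $\alpha_{t,b}$ contributes $\alpha_{t,b}^2/g$ to $\sum_s\omega_s(b)^2$, where $g\ge g_t$ is the age of $b$. By stationarity, the mean contribution received by a time equals the mean contribution generated by a time. The expectation in the lemma is therefore at most $(m_{i-1}/M)\cdot2\cdot(\pi^2/3)\cdot12/G$, which proves the third bound.

Finally, let $Q$ be the largest number of sets $U_s$, $0\le s<t$, containing a common site. Each of the $O(D)$ sites has a binomial count with bounded mean. Hence $EQ^{8n+8}=O(D)$ and $EQ^{2n+2}=O(D^{1/4})$. Given these sets, each site is joined by an admissible chain to $O(Q^{2n+2})$ others. Given one non-root site drawn at time $t$, any other is uniform on a set of at least $D$ sites. A union bound gives the second estimate. □

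*Proof of Proposition 3:* We have $\langle u_{t_0-1},x_{t_0}\rangle=1$ and

$$\langle u_t,x_{t+1}\rangle-\langle u_{t-1},x_t\rangle=\langle u_t-u_{t-1},x_t\rangle-\mu\langle\phi_t,u_t\rangle\langle\phi_t,x_t\rangle.\tag{20}$$

The factor $|\langle\phi_t,u_t\rangle|$ is at most $2\rho$ at young times, is $O(\rho)$ at cyclic times, and vanishes otherwise. By (17), Lemma 3 and the Cauchy–Schwarz inequality, the total expected contribution of the last term has absolute value at most

$$\Big(\sum_tE\langle\phi_t,u_t\rangle^2\Big)^{1/2}\le12\eta\sqrt{8MA+1}+o(1).$$

Choose $\eta$ so that $12\eta\sqrt{8MA+1}\le\delta/2$.

We now express the motion of $u_t$ as an average of multiples of $\phi_t^*$. If $\tau_t=0$, then $u_t=u_{t-1}$. If $\tau_t=i\ge1$, let $\bar\omega_t$ be the average of $\omega_t$ over $L_i$, and put

$$\Delta_t=\mathrm i\rho\sum_{b\in L_i}(\omega_t(b)-\bar\omega_t)f_b.$$

Then $|u_t-u_{t-1}-\Delta_t|\le\rho\sqrt{D_i}\,(|\bar\omega_t|+\Omega^2)$. Given the skeleton, the $\omega_t(b)$ are independent and centered, so $|\bar\omega_t|$ has conditional mean at most $\Omega/\sqrt{D_i}$. Replacing $u_t-u_{t-1}$ by $\Delta_t$ in (20) thus costs $O(D^{-3/2})$ per step, and $o(1)$ in total.

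Let $\mathcal F_t$ be generated by the skeleton, all the variables $\alpha$ and $\vartheta$, and the draws made for the regressors before time $t$. Both $x_t$ and $\Delta_t$ are $\mathcal F_t$-measurable. Define

$$\beta_t=\begin{cases}4\rho D_i\,(\omega_t(a)-\bar\omega_t)\operatorname{Im}\zeta&\tau_t=i\in\{1,\dots,n\},\\ 2\rho\,\Omega\,(D_{n+1}-1)\sqrt{8/S}\,\operatorname{Im}\zeta&\tau_t=n+1,\end{cases}$$

and put $\beta_t=0$, $\Delta_t=0$ if $\tau_t=0$. We claim that

$$E[\beta_t\phi^*_t\mid\mathcal F_t]=\Delta_t.\tag{21}$$

For $1\le i\le n$, use $E[\zeta\operatorname{Im}\zeta]=\mathrm i/2$ and the uniform law of $a$. The entries on the children average to zero because $\omega_t(a)-\bar\omega_t$ does. For $i=n+1$, use in addition

$$E[\sigma_l(f_{a_l}-f_{a_l'})\mid\mathcal F_t]=\frac1{\Omega(D_{n+1}-1)}\sum_{b\in L_{n+1}}(\omega_t(b)-\bar\omega_t)f_b.$$

Since $|\beta_t|=O(D^{-1/2})$, and $\phi_t=\phi^*_t$ unless $t$ is cyclic, (21) gives

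$$E\langle\Delta_t,x_t\rangle=E[\beta_t\langle\phi_t,x_t\rangle]+O(D^{-5/4}).\tag{22}$$

For $1\le i\le n$, we use (13), Lemma 3 and $(\kappa MD)^{-1}=24\lambda$ to get

$$E[\mathbf 1_{\{\tau_t=i\}}\beta_t^2]\le8\rho^2D_i\,E\Big[\mathbf 1_{\{\tau_t=i\}}\sum_b\omega_t(b)^2\Big]\le250^2\,\lambda\,\frac{m_{i-1}}{\ell_i}.$$

At times of type $n+1$, we have $\beta_t^2\le256M\lambda(12\pi m_n/\eta)^2/S$. Choose $S$ so that this is at most $\delta^2\lambda$.

Sum (22) over the window and apply the Cauchy–Schwarz inequality to each type separately, using $\mathcal D_{n+1}\le1$. Finally, take $D$ so large that the $o(1)$ terms total at most $\delta/2$. This proves (14). □

## Appendix C. Proof of Theorems 2 and 3

*Proof of Theorem 2:* Put $d_i=\max\{\mu^i,\varepsilon\}$. For a constant $K\ge2$ to be fixed, choose recursively

$$\ell_i=\lceil K^2m_{i-1}d_i/\mu^2\rceil,\qquad1\le i\le n.$$

We first bound the size of $u_t$. Let $j$ be as in (18), and write $\varepsilon=\mu^{j+2}\chi$. Then $1/\mu\le\chi\le\chi_j$. The recursion $\bar m_0=1$, $\bar m_i=\bar m_{i-1}^2d_i/\mu^2$ has the nondecreasing solution

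$$\bar m_i=\mu^{-i}\quad(i\le j),\qquad\bar m_i=\mu^{-j}\chi^{2^{i-j}-1}\quad(j\le i\le n).$$

Since $\chi^{2^{n-j}}\le\kappa/\mu^2$, we have $\bar m_n\le\kappa/\varepsilon$. Hence $\bar m_i\le\kappa/d_i$ for every $i\le n$.

By induction, the arguments of the ceilings are at least one, and $\bar m_i\le m_i\le(2K^2)^{2^i-1}\bar m_i$. Let $u_t^{\le i}$ be the restriction of $u_t$ to $L_0\cup\dots\cup L_i$. From (13) and $m_{n+1}=m_n$,

$$|u_t^{\le i}|^2\le C_nK^{2^{n+1}}/d_i\quad(i\le n),\qquad|u_t|^2\le C_nK^{2^{n+1}}/\varepsilon.\tag{23}$$

Take $A=5K/\mu$ and $\delta$ with $\delta(1+\sqrt{2K}/\mu)\le1/8$. Consider a window within a block, of length $T$ with $K\le\mu\lambda T\le2K$. Count time from the start of the window, take $x=e_o$, and write $u$ for the vector $u_{t_1-1}$ in (14).

The matrix $R$ is diagonal, and each regressor is supported on one level or on two adjacent levels. Therefore $J^{(i)}$ is supported on $L_0\cup\dots\cup L_i$. At a time of type $i\ge1$, it follows that $\langle\phi_t,x_t\rangle=\langle\phi_t,H^{(i-1)}_t\rangle$. The upper bound (9) now gives $\mathcal D_i\le C_nd_i$ for $1\le i\le n$. Substituting in (14),

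$$E\langle u,x_T\rangle\ge\frac78-C_nK^{-1/2}.$$

On the other hand, (15) and (23) give, for $i\le n$,

$$|E\langle u,J^{(i)}_T\rangle|^2\le|u^{\le i}|^2(2\mu)^iq^T\le C_nK^{2^{n+1}}e^{-K/2}.$$

Fix $K=K_n$ large enough that $E\langle u,H^{(r)}_T\rangle\ge1/2$ for all $r\le n$. Since $|u|$ is deterministic,

$$E|H^{(r)}_T|^2\ge\frac1{4|u|^2}\ge c_n\varepsilon.$$

In the regular version, the window $[0,T)$ lies within one block with probability at least $1/2$. Conditioning on the renewal process proves (10).

For (11), only the lower bound $c_n\mu^{r+1}$ remains. Take independent scalar regressors, uniform on $\{0,1\}$, and $t=(r+1)\lceil1/\mu\rceil$. The $J^{(i)}_t$ are orthogonal, so

$$E|H^{(r)}_t|^2\ge\binom t{r+1}\Big(\frac\mu2\Big)^{2r+2}\Big(1-\frac\mu2\Big)^{2(t-r-1)}\ge\Big(\frac\mu{16}\Big)^{r+1}.\qquad\square$$

*Proof of Theorem 3:* Part (i) follows from (8), since $\varepsilon_0=(\mu/\mu_*)^{2-2^{1-n}}$ and $\mu_*\le1$.

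For (ii), let $x$ be a unit vector with $Rx=\lambda x$. For any sequence satisfying (F1), (17) gives

$$|E\langle x,x_t\rangle-1|\le\mu\sum_{s<t}E|\langle\phi_s,x\rangle\langle\phi_s,x_s\rangle|\le\sqrt{\mu\lambda t}.$$

This covers $t\le1/(4\mu\lambda)$. Put $\chi=\mu_*^{-2}$, so that $\kappa=\chi^{2^n-1}$. If $\chi<4000$, this range already suffices, with any i.i.d. member of the class.

Otherwise, take $\ell=\lfloor\chi/4000\rfloor$ and $\ell_i=4^{i-1}\ell\,m_{i-1}$ for $1\le i\le n$. Then $4\ell_i=(4\ell)^{2^{i-1}}$, and (13) gives

$$\sum_{i=1}^n\sqrt{m_{i-1}/\ell_i}\le\frac2{\sqrt\ell},\qquad|u_t-e_o|^2\le\frac{12m_n}\kappa\le12\Big(\frac{4\ell}\chi\Big)^{2^n-1}\le\frac1{64}.$$

Choose $A=9\chi$, $\delta=\min\{1/16,\ell^{-1/2}\}$ and $x=e_o$. None of these choices depends on $\mu$. Since $\mathcal D_i\le1$, inequality (14) shows that, on a window of length $T$ within a block,

$$E\langle x,x_T\rangle\ge\frac{13}{16}-501\sqrt{\frac{\lambda T}{\mu\ell}}.$$

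This is at least $3/4$ for $T\le c\mu\chi/\lambda$, with $c\le1$ small enough.

In the regular version, such a window meets more than one block with probability at most $1/8$. Since $|x_T|\le1$, we get $E\langle x,x_T\rangle\ge\frac78\cdot\frac34-\frac18>\frac12$. The two ranges together give (12). □

*Proof of Corollary 1:* For (i), put $\varrho=\mu\chi_r$. With $l=j-r$,

$$\varepsilon_j/\mu^{r+1}=\mu^{\,l+1-2^l}\varrho^{2^l},$$

and $l+1-2^l\le0$ for every integer $l$, with equality at $l=0$. Thus $\varepsilon=O(\mu^{r+1})$ if and only if $\varrho$ is bounded. Since $\varrho^{2^{n-r}}=\kappa\mu^{2^{n-r}-2}$, the claim follows from (11).

For (ii), write $\kappa=\mu^{-L}$. If $2^n\ge L+2$, then $\varepsilon_0\le\mu$, and (8) gives $\mathcal E_{k,0}\le C\mu\le1/16$ for $\mu_0$ small.

If $n\ge1$ and $2^{n+2}\le L$, then $\mu_*\le\mu^2$. For $\mu_0$ small, (12) applies at $t=\lceil2/(\mu\lambda)\rceil$ and gives $E\langle x,H^{(0)}_t\rangle\ge\frac12-e^{-2}>\frac14$. Hence $\mathcal E_{k,0}>1/16$. Since $\mathcal E_{k,0}$ is nonincreasing in $k$, these two bounds determine the least admissible $k$ to within an absolute constant. □
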